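# A short convergence proof for an Inexact Infeasible Interior Point method for Semidefinite Programming with bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia and Pieraccini proved that their inexact infeasible Interior Point method for SDP drives the complementarity gap to zero. They assume that the iterates are bounded, that the parameters satisfy two uniform inequalities and, implicitly, that the steps are no shorter than an explicit threshold. We give a short, self-contained proof of this theorem, based on one inner product with the scaled Newton equation. Under the same hypotheses the proof shows that the gap decreases Q-linearly. The same identity recovers their $O(n^{2.5}\ln(1/\varepsilon))$ iteration bound for the exact method, started from a multiple of the identity that dominates a solution.

**Key words.** Inexact interior point; Semidefinite programming; Global convergence; Linear convergence.

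## 1. Introduction

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with $A_1,\dots,A_m$ linearly independent, and let $b\in\mathbb R^m$. We are concerned with the Semidefinite Program (SDP)

$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0,\tag{1.1}$$

where $(\mathcal AX)_i=A_i\bullet X$. Primal-dual methods approach it through the system

$$\mathcal A^*y+S=C,\qquad \mathcal AX=b,\qquad XS=0,\qquad X,S\succeq0,\tag{1.2}$$

where $\mathcal A^*y=\sum_iy_iA_i$.

Kojima, Megiddo and Mizuno [4] proved global convergence of an infeasible Interior Point method for linear programming, and inexact variants were studied in [1, 6, 7]. For SDP, Zhang [14] analyzed an exact infeasible method. Zhou and Toh [15] obtained polynomial complexity for an inexact one, under a tighter accuracy requirement than the one considered here.

Bellavia and Pieraccini [2] extended the method of [4] to SDP, asking only that the residual of the linear system be at most a fraction of $X\bullet S$. Their main result [2, Theorem 4.2] states that, for suitable parameters and steps, $X_k\bullet S_k\to0$ whenever the iterates are bounded. Its proof assumes that the gap stays above some $\tilde\varepsilon>0$. It then estimates in turn several Kronecker product matrices, the inverse Schur complement, $S_k^{-1}$ and the search direction, with the help of lemmas from [14], and reaches a contradiction.

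A shorter route to such a contradiction is the compactness argument that goes back to [4]; see [9, Section 4], and [11, Appendix B] for exact methods in SDP. One checks that the Newton system is nonsingular, confines the iterates to a compact subset of the open cone, and bounds the directions there by continuity. Both routes give a bound on the steps that depends on $\tilde\varepsilon$.

Here we show that the calculation behind the first of these checks is already enough. Nonsingularity is proved by taking the inner product of the homogeneous Newton equation with the dual direction. We take the same inner product with the right-hand side left in place. After scaling, that right-hand side is bounded, because the residuals are $O(\mu)$ and $\mu S^{-1}=O(\|X\|)$, where $\mu=X\bullet S/n$. This bounds the steps from below at every iteration. No compactness argument, contradiction or Kronecker product is needed, and no lemma is imported. Under the hypotheses of [2, Theorem 4.2] we thus obtain Q-linear convergence of the gap, which to our knowledge has not been recorded for this method.

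The tools are not new. Shifting the primal and dual directions to make them orthogonal is the standard device in complexity proofs for infeasible methods [12, 13, 14, 15]. Least-norm measures of the residuals appear in [7, 10], and the scaled Frobenius norms of section 4.2 follow Monteiro [8]. Proposition 4.1 condenses the steplength analysis of [2, Propositions 4.1 and 4.2] and [14, Lemmas 4.2 and 4.7]. Our contribution is the observation that the shift, applied directly to the current residuals, replaces all the remaining estimates of [2].

Sections 2 and 3 describe the method. Section 4 contains the proofs, and section 5 comments on the choice of the step and on the boundedness assumption.

**Notation.** We write $A\bullet B=\operatorname{tr}(A^TB)$ and $\operatorname{sym}B=(B+B^T)/2$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Given a direction, we set $X(\alpha)=X+\alpha\Delta X$ and similarly for $y$ and $S$. Quantities evaluated at this new point are written $\mu(\alpha)$, $r_p(\alpha)$, $R_d(\alpha)$. The iteration index is dropped when only one iteration is involved.

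## 2. Preliminary discussion

With a triplet $(X,y,S)$ we associate

$$\mu=X\bullet S/n,\qquad r_p=b-\mathcal AX,\qquad R_d=C-S-\mathcal A^*y .$$

Fix $\gamma_1,\beta\in(0,1)$ and $\gamma_2,\gamma_3>0$. The iterates must satisfy the centrality conditions

$$X,S\succ0,\qquad \lambda_{\min}(XS)\ge\gamma_1\mu,\tag{2.1}$$

$$\gamma_2\|r_p\|\le n\mu,\qquad \gamma_3\|R_d\|_F\le n\mu.\tag{2.2}$$

In [2] the constants $\gamma_i$ are computed from the starting point. For the inexact method we allow any values for which the starting point satisfies (2.1)–(2.2).

A step $\alpha\in(0,1]$ is called *admissible* if $(X(\alpha),y(\alpha),S(\alpha))$ satisfies (2.1)–(2.2) and

$$\mu(\alpha)\le(1-\alpha(1-\beta))\,\mu.\tag{2.3}$$

## 3. Inexact search directions

Let $\mathcal H(B)=\operatorname{sym}(S^{1/2}BS^{-1/2})$. Given $\sigma\in(0,1)$ and $\eta\in[0,1)$, an inexact HRVW/KSH/M direction [3, 5, 8] is a triplet $(\Delta X,\Delta y,\Delta S)$, with $\Delta X$ and $\Delta S$ symmetric, such that

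$$\mathcal A^*\Delta y+\Delta S=R_d,\qquad \mathcal A\Delta X=r_p+r,\qquad \|r\|\le\eta\,n\mu,\tag{3.1}$$

$$\mathcal H(XS+\Delta X\,S+X\Delta S)=\sigma\mu I.\tag{3.2}$$

Equation (3.2) says that $\Delta X=\sigma\mu S^{-1}-X-\operatorname{sym}(X\Delta S\,S^{-1})$. Eliminating $\Delta X$ and $\Delta S$ leaves a linear system for $\Delta y$, with matrix $M_{ij}=\operatorname{tr}(A_iXA_jS^{-1})$ and residual $r$. Such directions exist because $v^TMv=\|X^{1/2}(\mathcal A^*v)S^{-1/2}\|_F^2>0$ for $v\ne0$.

The parameters are required to satisfy, for some $\theta_1,\theta_2>0$ and all $k$,

$$\beta-\sigma_k\ge\theta_1,\qquad \sigma_k-\gamma_2\eta_k\ge\theta_2.\tag{3.3}$$

Put $K=\mathcal H(\Delta X\Delta S)/\mu$. The threshold step of [2, (4.14)] is

$$\hat\alpha=\min\left\{1,\ \frac{1-\gamma_1}{1+\gamma_1}\,\frac{\sigma}{\|K\|_F},\ \frac{n\min\{\beta-\sigma,\ \sigma-\gamma_2\eta\}}{|\operatorname{tr}K|}\right\},\tag{3.4}$$

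where a fraction with zero denominator is read as $+\infty$.

**IIP-SDP Method.** Start from a triplet satisfying (2.1)–(2.2). For $k=0,1,\dots$:

1. Choose $\sigma_k$, $\eta_k$ and compute a direction satisfying (3.1)–(3.2).
2. Choose an admissible step $\alpha_k\ge\hat\alpha_k$.
3. Set $(X_{k+1},y_{k+1},S_{k+1})=(X_k(\alpha_k),y_k(\alpha_k),S_k(\alpha_k))$.

The case $\eta_k\equiv0$ is called the EIP-SDP Method.

**Remark 3.1.** The inequality $\alpha_k\ge\hat\alpha_k$ is not written in the algorithm of [2], but the convergence proofs there use it; see [2, (4.32) and (4.51)]. Section 5 explains why some lower bound on the steps is indispensable.

## 4. Convergence

At a point satisfying (2.1)–(2.2) we introduce the symmetric matrices

$$V=\mu^{-1}S^{1/2}XS^{1/2},\qquad U=\mu^{-1}S^{1/2}\Delta X\,S^{1/2},\qquad W=S^{-1/2}\Delta S\,S^{-1/2}.$$

Then (3.2) and the definition of $K$ become

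$$U=\sigma I-V-\operatorname{sym}(VW),\qquad K=\operatorname{sym}(UW).\tag{4.1}$$

Since $V$ is similar to $XS/\mu$ and $\operatorname{tr}V=n$, condition (2.1) gives

$$\gamma_1I\preceq V\preceq nI,\qquad\text{and hence}\qquad \gamma_1\mu S^{-1}\preceq X.\tag{4.2}$$

We first show that the method is well defined and that its steps are controlled by $K$ alone.

**Proposition 4.1.** *Let (2.1)–(2.2) and (3.1)–(3.3) hold. Then every $\alpha\in(0,\hat\alpha]$ is admissible, and*

$$\hat\alpha\ge\min\{1,\ \delta/\|K\|_F\},\qquad\text{where}\quad \delta=\min\Big\{\theta_1,\ \frac{1-\gamma_1}{1+\gamma_1}\,\theta_2\Big\}.\tag{4.3}$$

*Proof.* The bound (4.3) follows from (3.3), (3.4) and $|\operatorname{tr}K|\le n\|K\|_F$.

Let $\alpha\in(0,\hat\alpha]$, and put $e=\alpha\|K\|_F$ and $f=\alpha\operatorname{tr}K/n$, so that $|f|\le e$. By (3.4),

$$\gamma_2\eta\le\sigma+f\le\beta,\qquad \sigma-e\ge\gamma_1(\sigma+e)>0.$$

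The matrix $T=(V+\alpha U)(I+\alpha W)$ is similar to $X(\alpha)S(\alpha)/\mu$. From (4.1) we get

$$\operatorname{sym}T=(1-\alpha)V+\alpha\sigma I+\alpha^2K,$$

and taking traces,

$$\mu(\alpha)/\mu=1-\alpha+\alpha(\sigma+f)>0 .$$

Now (2.3) follows from $\sigma+f\le\beta$. Conditions (2.2) at the new point follow from $\sigma+f\ge\gamma_2\eta\ge0$, because $r_p(\alpha)=(1-\alpha)r_p-\alpha r$ and $R_d(\alpha)=(1-\alpha)R_d$. Finally,

$$\operatorname{sym}T\succeq\big((1-\alpha)\gamma_1+\alpha(\sigma-e)\big)I\succeq\gamma_1\frac{\mu(\alpha)}{\mu}\,I .$$

A real eigenvalue of $T$ equals $v^T(\operatorname{sym}T)v$ for a real unit eigenvector $v$. Hence every real eigenvalue of $X(\alpha)S(\alpha)$ is at least $\gamma_1\mu(\alpha)>0$. In particular $X(\alpha)$ and $S(\alpha)$ are nonsingular on $[0,\hat\alpha]$, so by continuity they remain positive definite. Their product therefore has a real spectrum, and (2.1) holds. □

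The matrix $K$ will be bounded by means of the following identity.

**Lemma 4.1.** *Let $P$ and $Q$ be symmetric matrices with $\mathcal AP=r_p+r$ and $Q-R_d\in\operatorname{range}\mathcal A^*$. Set*

$$\tilde P=\mu^{-1}S^{1/2}PS^{1/2},\qquad \tilde Q=S^{-1/2}QS^{-1/2},\qquad Z=W-\tilde Q .$$

*Then*

$$\operatorname{tr}(ZVZ)=(\sigma I-V-\tilde P-V\tilde Q)\bullet Z.\tag{4.4}$$

*Proof.* By (3.1), $\Delta X-P\in\ker\mathcal A$ and $\Delta S-Q\in\operatorname{range}\mathcal A^*$. Hence

$$(U-\tilde P)\bullet Z=\mu^{-1}(\Delta X-P)\bullet(\Delta S-Q)=0 .$$

Substitute $U=\sigma I-V-\operatorname{sym}(VZ+V\tilde Q)$. The operator $\operatorname{sym}$ may be dropped because $Z$ is symmetric. □

### 4.1. Convergence of the IIP-SDP Method

As in [2], we make the following assumption.

**A1.** There is a constant $c_1$ such that $\|X_k\|,\|S_k\|\le c_1$ for all $k$.

**Theorem 4.1.** *Let the sequence $\{(X_k,y_k,S_k)\}$ be generated by the IIP-SDP Method, and let (3.3) and A1 hold. Then there is $q\in(0,1)$ such that*

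$$X_{k+1}\bullet S_{k+1}\le q\,X_k\bullet S_k\qquad\text{for all }k.$$

*In particular $X_k\bullet S_k\to0$.*

*Proof.* The constants in $O(\cdot)$ are independent of $k$. In Lemma 4.1 take $Q=R_d$, and let $P$ be the least-norm symmetric solution of $\mathcal AP=r_p+r$, which exists because $\mathcal A$ is onto. By (2.2) and (3.1), both $P$ and $Q$ are $O(\mu)$. Hence, using (4.2),

$$\tilde P=O(\|S\|),\qquad \tilde Q=O(\mu\|S^{-1}\|)=O(\|X\|).\tag{4.5}$$

By A1 and (4.2), the matrix in parentheses in (4.4) is $O(1)$. Therefore

$$\gamma_1\|Z\|_F^2\le\operatorname{tr}(ZVZ)\le O(1)\,\|Z\|_F .$$

Thus $Z$ is $O(1)$. So is $W=Z+\tilde Q$, and by (4.1) so are $U$ and $K$. By (4.3) there is $\bar\alpha>0$ with $\alpha_k\ge\bar\alpha$ for all $k$, and (2.3) gives the claim with $q=1-\bar\alpha(1-\beta)$. □

This contains [2, Theorem 4.2]. The further hypothesis made there, that $\sigma_k$ stays away from zero, follows from (3.3). If (3.3) is assumed only for $k\ge1$, we apply the theorem from the first iterate on. By (2.2) both infeasibilities also tend to zero geometrically. Since $X\bullet S=0$ implies $XS=0$ for $X,S\succeq0$, every accumulation point of the iterates solves (1.2).

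### 4.2. Convergence of the EIP-SDP Method

For the exact method, another choice of $P$ and $Q$ in Lemma 4.1 yields the complexity bound of [2, Theorem 4.1], without A1. The choice, and the trace bound (4.7) below, are those of Zhang [14].

Let $\nu_k=\prod_{j<k}(1-\alpha_j)$. Since $r=0$, we have $r_p^{(k)}=\nu_kr_p^{(0)}$ and $R_d^{(k)}=\nu_kR_d^{(0)}$. As in [2], we take $\gamma_3=n\mu_0/\|R_d^{(0)}\|_F$, so that the second condition in (2.2) reads

$$\mu_k\ge\nu_k\mu_0.\tag{4.6}$$

If $R_d^{(0)}=0$, this $\gamma_3$ is undefined and we impose (4.6) directly. Proposition 4.1 remains valid, since its proof gives $\mu(\alpha)\ge(1-\alpha)\mu$.

**Theorem 4.2.** *Let (1.2) have a solution $(X_*,y_*,S_*)$, and let $X_0=S_0=\rho I$ with $\rho>0$ and $X_*,S_*\preceq\rho I$. Let (3.3) hold with $\eta_k=0$, and let $\gamma_3$ be as above. Then, for $0<\varepsilon<X_0\bullet S_0$, the EIP-SDP Method reaches $X_k\bullet S_k\le\varepsilon$ within $\lceil c\,n^{2.5}\ln(X_0\bullet S_0/\varepsilon)\rceil$ iterations, where $c$ depends only on $\beta,\gamma_1,\theta_1,\theta_2$.*

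*Proof.* The matrices $P=\nu(X_*-\rho I)$ and $Q=\nu(S_*-\rho I)$ satisfy the hypotheses of Lemma 4.1, and $\|P\|,\|Q\|\le\nu\rho$. Put

$$\bar X=X_*-P=(1-\nu)X_*+\nu\rho I,\qquad \bar S=S_*-Q=(1-\nu)S_*+\nu\rho I .$$

Then $X-\bar X\in\ker\mathcal A$ and $S-\bar S\in\operatorname{range}\mathcal A^*$, so these two matrices are orthogonal. Also $\bar X,\bar S\succeq\nu\rho I$. From $X_*\bullet S_*=0$, $\mu_0=\rho^2$ and (4.6),

$$\bar X\bullet\bar S\le\big(\nu^2+2\nu(1-\nu)\big)n\rho^2\le2n\nu\mu_0\le2n\mu .$$

Consequently

$$\nu\rho(\operatorname{tr}X+\operatorname{tr}S)\le X\bullet\bar S+\bar X\bullet S=X\bullet S+\bar X\bullet\bar S\le3n\mu.\tag{4.7}$$

We now use $\|BDE\|_F\le\|B\|_F\|D\|\|E\|_F$, together with the bound $\operatorname{tr}S^{-1}\le\operatorname{tr}X/(\gamma_1\mu)$ from (4.2), and obtain

$$\|\tilde P\|_F\le\frac{\nu\rho\operatorname{tr}S}{\mu}\le3n,\qquad
\|V^{1/2}\tilde Q\|_F=\frac{\|X^{1/2}QS^{-1/2}\|_F}{\sqrt\mu}\le\frac{\nu\rho\operatorname{tr}X}{\sqrt{\gamma_1}\,\mu}\le\frac{3n}{\sqrt{\gamma_1}} .$$

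Moreover $\|\sigma I-V\|_F\le\sqrt n+\operatorname{tr}V\le2n$. By (4.4), the Cauchy–Schwarz inequality and (4.2),

$$\|V^{1/2}Z\|_F^2\le5n\|Z\|_F+\frac{3n}{\sqrt{\gamma_1}}\|V^{1/2}Z\|_F\le\frac{8n}{\sqrt{\gamma_1}}\|V^{1/2}Z\|_F .$$

Hence $\|V^{1/2}W\|_F\le11n/\sqrt{\gamma_1}$. Then (4.1) and (4.2) give

$$\|W\|_F\le\frac{11n}{\gamma_1},\qquad \|U\|_F\le2n+\sqrt n\,\|V^{1/2}W\|_F\le\frac{13n^{1.5}}{\sqrt{\gamma_1}},\qquad \|K\|_F\le\frac{143\,n^{2.5}}{\gamma_1^{1.5}} .$$

By (4.3), $\alpha_k\ge\delta\gamma_1^{1.5}/(143\,n^{2.5})$. The claim follows from (2.3), with $c=143/((1-\beta)\delta\gamma_1^{1.5})$. □

## 5. Practical considerations

The threshold $\hat\alpha_k$ need not be computed. By Proposition 4.1, halving a trial step from $\alpha=1$ until it is admissible gives $\alpha_k\ge\hat\alpha_k/2$. Both proofs then go through, with their lower bounds on the steps halved.

Admissibility alone, however, is not enough. Choose $\alpha_k\le\min\{\hat\alpha_k,2^{-k-1}\}$, and so small that $X_k$ and $S_k$ move by at most $2^{-k}$. These steps are admissible and A1 holds, yet $\mu_k\ge\mu_0\prod_{j\ge0}(1-2^{-j-1})>0$.

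Finally, the size of the iterates enters the proof of Theorem 4.1 only through (4.5). Put $t_k=1+\|X_k\|+\|S_k\|$. Without A1, the same lines show that $Z$, $W$ and $U$ are $O(t_k)$, so that $\alpha_k$ is at least a constant multiple of $t_k^{-2}$. Under (3.3), the IIP-SDP Method therefore drives the gap to zero whenever $\sum_kt_k^{-2}=\infty$. This includes iterates that grow like $\sqrt k$.
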